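# Optimal Rate Proper Agnostic Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classical problem of learning a halfspace with $d$ parameters from $n$ i.i.d. labelled examples, without assuming that any halfspace is correct. If the best halfspace has error $\tau$, the minimax excess error at confidence $1-\delta$ is of order $\sqrt{\tau D/n}+D/n$, where $D=d+\log(1/\delta)$. This rate was recently attained by an improper learner. The known bounds for proper learners, which must output a halfspace, contain an additional logarithm, and for some VC classes this logarithm is unavoidable. We show that for halfspaces an empirical risk minimizer attains the optimal rate: it discards as few examples as possible to make the sample separable, and runs the hard-margin support vector machine on the rest. The proof uses random subsampling to bound the entropy of the nearly optimal hypotheses. It applies to every proper stable compression scheme, and gives the same rate for multiclass linear prediction with any number of labels and for bounded quasiconvex losses. We also prove a dichotomy for all VC classes. If the Helly number of the class is finite, the leading term of the excess error is of order $\sqrt{\tau/n}$ for every empirical risk minimizer. If it is infinite, no proper learner has this guarantee.

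## 1 Introduction

Fitting a linear classifier to noisy data is one of the oldest problems of learning theory (Vapnik and Chervonenkis, 1974). Often the best linear classifier makes few errors, but is not perfect. One then wants a guarantee which improves as this error decreases, and one wants the output to be itself a linear classifier. This article asks whether the second requirement has a statistical cost.

Formally, let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d. examples from an arbitrary distribution on $\mathbb R^{d-1}\times\{-1,1\}$, where $d\ge2$. A vector $w=(u,b)\in\mathbb R^d$ defines the halfspace classifier $x\mapsto\operatorname{sign}(\langle u,x\rangle+b)$, with $\operatorname{sign}0=1$. Write $\operatorname{err}(w)$ for its probability of error, and put $\tau=\inf_w\operatorname{err}(w)$. For $\delta\in(0,1)$, let $D=d+\log(1/\delta)$. By classical lower bounds (see Devroye et al., 1996, Chapter 14), when $\tau$ is bounded away from $1/2$ and $n\ge D$, no learner can guarantee at small $\delta$ an excess error of smaller order than

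$$
\sqrt{\frac{\tau D}{n}}+\frac Dn. \tag{1}
$$

A learner is *proper* if it outputs a member of the class. The standard example is an empirical risk minimizer (ERM). Uniform convergence (Vapnik and Chervonenkis, 1974; Li et al., 2001) bounds its excess error by a multiple of

$$
\sqrt{\frac{\tau\,(d\log(1/\tau)+\log(1/\delta))}{n}}+\frac{d\log(en/d)+\log(1/\delta)}{n}. \tag{2}
$$

Hanneke, Larsen and Zhivotovskiy (2024) showed that for some classes of VC dimension $d$, every proper learner suffers the factor $\log(1/\tau)$. Their work, and that of Asilis et al. (2025), approached (1) by improper learners, and Mathiasen, Qian and Zhivotovskiy (2026) attained it for every VC class. For halfspaces and $\tau=0$, on the other hand, Bousquet, Hanneke, Moran and Zhivotovskiy (2020) proved that the support vector machine (SVM), which is proper, is optimal. These results leave open whether halfspaces can be learned properly at the rate (1) when $\tau>0$. They also leave open which classes force the factor $\log(1/\tau)$ on proper learners.

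We answer both questions. The factor $\log(1/\tau)$ is the entropy of the hypotheses with error of order $\tau$, and for halfspaces this entropy is indeed large. We show that the hypotheses whose error is close to the *minimum* $\tau$ form a much smaller set. Those with excess error at most $\varepsilon\le\tau$ have, in effect, entropy $d\log(e\tau/\varepsilon)$ at scale $\varepsilon$, in place of $d\log(1/\varepsilon)$.

Our results are the following.

1. **An optimal proper learner.** The hard-margin SVM, applied to a largest separable subsample, attains (1) for all $n$, $d$, $\tau$ and $\delta$ (Corollary 3). The same holds for every proper stable compression scheme of size $d$, and with the training error in place of $\tau$ (Theorem 2).
2. **Multiple labels and quasiconvex losses.** The argument does not use the VC dimension. It gives the rate (1) for multiclass linear prediction with $d$ features and any number of labels, and for all $[0,1]$-valued losses on $\mathbb R^d$ with closed convex sublevel sets (Corollaries 6 and 7).
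3. **A dichotomy for VC classes.** Either every ERM avoids the factor $\log(1/\tau)$ in the leading term, or no proper learner does. The Helly number of the class decides which is the case (Theorem 8).

**Roadmap.** Section 1.1 discusses the closest work. Section 2 states the main theorem and explains its proof. Section 3 treats other losses, Section 4 gives the dichotomy, and Section 5 lists open problems. Appendix A contains the proofs, and Appendix B gives further credit for the tools that they use.

### 1.1 Related work

**The closest results.** The first is the theorem of Bousquet et al. (2020) that a stable compression scheme of size $d$ has error $O(D/n)$ on realizable distributions. For proper schemes, this is the case $\tau=0$ of Theorem 2. They also identified the Helly number as the parameter which governs proper learning in the realizable case.

The second is the sampling-and-discarding bound of Campi and Garatti (2011) and Calafiore (2010). It applies to the solution of a convex program after any $k$ sampled constraints have been removed, and it pays a factor $\binom{k+d-1}{k}$ in the failure probability. For our learner, it gives a leading term of order $\sqrt{\tau d\log(e+n\tau/d)/n}$. At $\tau=\sqrt{d/n}$, both this term and (2) exceed (1) by a factor of order $\sqrt{\log(n/d)}$. We remove the factor by using that the number of discarded examples is the smallest possible.

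**Agnostic compression.** David, Moran and Yehudayoff (2016) turn a realizable compression scheme into an agnostic one by compressing a largest realizable subsample, and our learner is of this form. The general bound for agnostic compression is of order $\sqrt{d\log(n/d)/n}$, and it cannot be improved for arbitrary schemes (Hanneke and Kontorovich, 2019). Hanneke and Kontorovich (2021) remove the logarithm for schemes which are stable on the noisy sample itself. An ERM is not stable in that sense, because deleting one example can move the minimum far away. We only require stability on realizable samples.

## 2 Main result and proof idea

Logarithms are natural, and $C,C_0,C_1,\ldots$ are universal constants, which we do not optimize. The value of $C$ may change from line to line. All learners and events are assumed to be measurable.

### 2.1 Setup

Let $\mathcal W$ be a nonempty set of hypotheses, $\mathcal Z$ a space of examples, and $\ell:\mathcal W\times\mathcal Z\to\{0,1\}$ a loss. We say that $w$ *errs* on $z$ if $\ell(w,z)=1$. For i.i.d. examples $Z,Z_1,\ldots,Z_n$, define

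$$
L(w)=\mathbb E\,\ell(w,Z),\qquad \tau=\inf_{w\in\mathcal W}L(w),\qquad \hat\tau=\min_{w\in\mathcal W}\frac1n\sum_{i=1}^n\ell(w,Z_i).
$$

A finite set of examples is *realizable* if some $w\in\mathcal W$ errs on none of them. A subsample is a set of indices, so that repeated examples are counted with multiplicity. A largest realizable subsample therefore has $n(1-\hat\tau)$ elements.

### 2.2 Stable rules

A *rule* $A$ assigns to every finite realizable set $T$, including the empty set, a hypothesis $A(T)\in\mathcal W$ which errs on no element of $T$. It is *stable of size* $d\ge1$ if every such $T$ has a subset $B$ with $|B|\le d$ such that

$$
A(R)=A(T)\qquad\text{whenever } B\subseteq R\subseteq T. \tag{3}
$$

We call $B$ a *basis* of $T$. A rule is applied to a subsample through the set of its examples. Property (3) then holds for subsamples too, by choosing one index for each element of the basis.

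Every stable compression scheme in the sense of Bousquet et al. (2020) whose output lies in $\mathcal W$ is a stable rule. The following standard consequence of Helly's theorem supplies our examples.

**Lemma 1.** *Suppose that $\mathcal W\subseteq\mathbb R^d$ and all of the sets $\{w\in\mathcal W:\ell(w,z)=0\}$ are closed and convex. Let $A(T)$ be the point of smallest Euclidean norm in $\mathcal W$ which errs on no element of $T$. Then $A$ is stable of size $d$.*

We call this the *minimum-norm rule*. The proof is in Appendix A.1.

### 2.3 Main result

**Theorem 2.** *Let $A$ be a stable rule of size $d$, let $n\ge1$ and $\delta\in(0,1)$, and put $D=d+\log(1/\delta)$. For every distribution, with probability at least $1-\delta$, every largest realizable subsample $\hat T$ satisfies*

$$
L(A(\hat T))\le\hat\tau+C\left(\sqrt{\frac{\hat\tau D}{n}}+\frac Dn\right) \tag{4}
$$

*and*

$$
L(A(\hat T))\le\tau+C\left(\sqrt{\frac{\tau D}{n}}+\frac Dn\right). \tag{5}
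$$

The proof is in Appendices A.2–A.4. The hypothesis $A(\hat T)$ is an ERM, and it does not depend on $\tau$ or $\delta$. The right-hand side of (4) can be computed from the sample.

### 2.4 The halfspace learner

Choose a largest subsample $\hat T$ which some halfspace classifies correctly, and output

$$
\hat w=\operatorname*{arg\,min}\left\{\|u\|^2+b^2:\ Y_i(\langle u,X_i\rangle+b)\ge1\text{ for all }i\in\hat T\right\}. \tag{6}
$$

**Corollary 3.** *For every distribution, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat w)\le\tau+C\left(\sqrt{\frac{\tau\,(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right).
$$

**Remark 4 (Ties and computation).** Some care in breaking ties is necessary. Even when $\tau=0$, there can be consistent halfspaces with error of order $d\log(n/d)/n$ (Kontorovich and Larsen, 2026). Theorem 8 below shows that poor tie-breaking can only affect this additive term. Computing (6) takes one call to an arbitrary ERM, which supplies $\hat T$, and one quadratic program. The first step is computationally hard when $d$ is large, so our result concerns sample complexity only.

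### 2.5 A proof sketch of Theorem 2

Let $U$ be a finite indexed family of examples. In the proof, it consists of the sample and an independent copy. Write $\operatorname{Err}(w)\subseteq U$ for the set of indices on which $w$ errs, and let $\mathcal M$ be the family of inclusion-minimal sets of this form. Define

$$
k=\min_{w}|\operatorname{Err}(w)|,\qquad \mathcal M_r=\{E\in\mathcal M:|E|\le k+r\}. \tag{7}
$$

The distance between two subsets of $U$ is the size of their symmetric difference. An *$s$-net* of $\mathcal M_r$ is a subfamily which has a member within distance $s$ of every member of $\mathcal M_r$. The central estimate is the following.

**Proposition 5.** *If there is a stable rule of size $d$, then for every $U$ and every $r>0$:*

*(a) $|\mathcal M_r|\le e^d\,(1+(k+r)/d)^d$;*

*(b) $\mathcal M_r$ has a $10r$-net of size at most $2e^d\,(1+k/r)^d$.*

Neither bound depends on $|U|$. Part (a) is a counting bound of a known type (Clarkson and Shor, 1989; Matoušek, 1995). Part (b) is the new ingredient, and its proof has two steps. A *$p$-sample* of a set keeps each element independently with probability $p$.

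1. *Approximation.* Fix $E\in\mathcal M_r$, and apply $A$ to a $p$-sample of $U\setminus E$, with $p\approx d/r$. The result errs on about $r$ points outside $E$. It belongs to $\mathcal W$, so it errs on at least $k$ points in total. It must therefore err on almost all of $E$, and its error set is within $O(r)$ of $E$. This is where properness is used.
2. *Comparison with one distribution.* Apply $A$ to a $q$-sample of all of $U$, with $q\approx d/k$. This sample avoids $E$ with probability about $e^{-d}$. Viewed as a subsample of the $p$-sample, it retains a basis with probability at least $(q/p)^d$. Hence one random hypothesis, defined without reference to $E$, falls near any given $E$ with probability at least about $(r/(ek))^d$. There is room for only about $(ek/r)^d$ well-separated sets.

Now split $U$ at random into a training half and a test half. Chaining with part (b) shows that the members of $\mathcal M_r$ are split evenly up to an error of order $\sqrt{d(k+r)}$, apart from a remainder at scale $r$. Part (a) controls this remainder. It follows that a set which is smallest on the training half has at most $k+O(\sqrt{kD}+D)$ elements. A second subsampling argument bounds the additional errors which come from applying $A$ to the training half only.

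## 3 Extension to multiple labels and quasiconvex losses

Let $\mathcal Y$ be a finite set of labels, and let $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$ be a feature map. A vector $w\in\mathbb R^d$ predicts the label which maximizes $\langle w,\Psi(x,y)\rangle$, and a tie counts as an error. Daniely and Shalev-Shwartz (2014) showed that the sample complexity of an arbitrary ERM can grow with $|\mathcal Y|$. They removed this dependence by compression, which costs a logarithmic factor in the accuracy. Our learner pays for neither.

Let $\hat T$ be a largest subsample on which some $w$ is correct. Let $\hat w$ be the vector of smallest norm such that $\langle w,\Psi(X_i,Y_i)-\Psi(X_i,y)\rangle\ge1$ for all $i\in\hat T$ and $y\ne Y_i$.

**Corollary 6.** *Let $\tau$ be the infimum of the errors of these predictors. With probability at least $1-\delta$, the error of $\hat w$ is at most $\tau+C(\sqrt{\tau D/n}+D/n)$. In particular, $O((d+\log(1/\delta))/\varepsilon^2)$ examples suffice for excess error $\varepsilon$, for any number of labels.*

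Next, let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, and let $f:\mathcal W\times\mathcal Z\to[0,1]$ be such that every set $\{w\in\mathcal W:f(w,z)\le s\}$ is closed and convex. The domain may be unbounded, $f$ may be discontinuous, and the risk $F(w)=\mathbb Ef(w,Z)$ need not be quasiconvex. Draw independent uniform thresholds $\xi_1,\ldots,\xi_n\in[0,1]$. Choose a largest set of the constraints $f(w,Z_i)\le\xi_i$ which can be satisfied together, and let $\hat w$ be their solution of smallest norm.

**Corollary 7.** *Let $\tau=\inf_{\mathcal W}F$. With probability at least $1-\delta$, $F(\hat w)\le\tau+C(\sqrt{\tau D/n}+D/n)$.*

The proofs are in Appendix A.1. Both settings contain binary linear classification, so neither rate can be improved in general.

## 4 A dichotomy for VC classes

We return to the setting of Section 2.1, and no longer assume that a stable rule exists. Let $v$ be the VC dimension of the family of sets $\{z:\ell(w,z)=1\}$. For binary classification, this is the VC dimension of the class.

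Call a finite set of examples *critical* if it is not realizable but all of its proper subsets are. The *Helly number* $h$ is the supremum of the sizes of the critical sets, taken to be at least $2$. For binary classes this is the hollow star number of Bousquet et al. (2020), the finite-set version of their dual Helly number.

**Theorem 8.** *Suppose that $1\le v<\infty$.*

*(a) (Upper bound.) If $h<\infty$, there is a number $d$, depending only on $v$ and $h$, with the following property. For every distribution, $n\ge v$ and $\delta\in(0,1)$, every ERM $\hat w$ satisfies, with probability at least $1-\delta$,*

$$
L(\hat w)\le\tau+C\left(\sqrt{\frac{\tau D}{n}}+\frac{D+v\log(en/v)}{n}\right),\qquad D=d+\log(1/\delta).
$$

*If there is a stable rule of size $d$, the bound holds with this value of $d$.*

*(b) (Lower bound.) Suppose that there is a critical set of size $m\ge16$, and let $n\ge m\log m$. For every proper, possibly randomized, learner there is a distribution with $1/(2m)\le\tau\le1/m$ under which, with probability at least $1/2$,*

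$$
L(\hat w)\ge\tau+\frac25\sqrt{\frac{\tau\log(1/\tau)}{n}}.
$$

The proof is in Appendices A.5 and A.6. If $h=\infty$, part (b) applies for arbitrarily large $m$. The bound of part (a) then fails for every proper learner and every value of $d$, as one sees by fixing a large $m$ and letting $n\to\infty$. Thus, finiteness of the Helly number is necessary and sufficient for the leading term $\sqrt{\tau/n}$. Part (b) is a standard testing argument in the spirit of the lower bounds of Bousquet et al. (2020) and Hanneke et al. (2024). The new content is part (a).

## 5 Conclusion and open problems

Halfspaces can be learned at the optimal agnostic rate by an ERM, and so can every class with a proper stable compression scheme. In both cases the nearly optimal error sets have small entropy. The same mechanism determines which VC classes force the factor $\log(1/\tau)$ on proper learners. Three questions remain.

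1. *Dependence on the Helly number.* The lower bound in Theorem 8 grows like $\sqrt{\log h}$, whereas our upper bound grows at least polynomially in $h$. Can one take $d=O(v\log h)$?
2. *Margins.* Is there a dimension-free version of Corollary 3, with $d$ replaced by the inverse squared margin and $\tau$ by the best margin error?
3. *Constants.* Our chaining argument gives large constants. Small ones would make (4) useful as a numerical certificate.

## Appendix A. Proofs

**Appendix outline.** Appendix A.1 proves Lemma 1 and deduces the three corollaries from Theorem 2. Appendix A.2 proves Proposition 5, Appendix A.3 carries out the chaining, and Appendix A.4 completes the proof of Theorem 2. Appendices A.5 and A.6 prove Theorem 8.

### A.1 Lemma 1 and the corollaries

*Proof of Lemma 1.* Write $K_z=\{w\in\mathcal W:\ell(w,z)=0\}$. A nonempty closed convex set has a unique point of smallest norm, so $A$ is well defined. Let $w=A(T)$ and $G=\{u\in\mathcal W:\|u\|<\|w\|\}$.

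The convex sets $G$ and $K_z$, $z\in T$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. This subfamily includes $G$, since every $K_z$ contains $w$. Let $B\subseteq T$ index its other members, so that $|B|\le d$. If $B\subseteq R\subseteq T$, then $w$ errs on no element of $R$, and every point of $G$ errs on one. Hence $A(R)=w$. ∎

*Proof of Corollary 3.* Apply Lemma 1 and Theorem 2 to $\mathcal W=\mathbb R^d$ and

$$
\ell((u,b),(x,y))=\mathbf 1\{y(\langle u,x\rangle+b)<1\}.
$$

This loss dominates the classification loss, so $\operatorname{err}\le L$. If $(u,b)$ classifies $z$ correctly, then $\ell((tu,tb+1),z)=0$ for all large $t$. It follows that the two losses have the same finite realizable sets and, by dominated convergence, that $\inf L=\inf\operatorname{err}$. The minimum-norm rule is (6), and (5) gives the claim. ∎

*Proof of Corollary 6.* Let $\ell(w,(x,y))=0$ exactly when $\langle w,\Psi(x,y)-\Psi(x,y')\rangle\ge1$ for all $y'\ne y$. This loss dominates the classification loss. Since $\mathcal Y$ is finite, if $w$ is correct on $z$ then $\ell(tw,z)=0$ for all large $t$. The argument for Corollary 3 now applies. ∎

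*Proof of Corollary 7.* Use the examples $(Z_i,\xi_i)$ and the loss $\ell(w,(z,s))=\mathbf 1\{f(w,z)>s\}$. Then $L=F$, and Lemma 1 and Theorem 2 apply. ∎

### A.2 Entropy of the nearly optimal error sets

Fix $U$ and a stable rule $A$ of size $d$. The first lemma is the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

**Lemma 9.** *Let $T\subseteq U$ be realizable, and let $R$ be a $p$-sample of $T$, where $0<p\le1$. Then $\mathbb E|\operatorname{Err}(A(R))\cap T|\le d(1-p)/p$.*

*Proof.* For $i\in T$, let $\mathcal V_i$ be the event that $A(R\setminus\{i\})$ errs on $i$. It is independent of the event $\{i\in R\}$. The hypothesis $A(R)$ errs on $i$ if and only if $i\notin R$ and $\mathcal V_i$ occurs. The expectation in the statement is therefore $(1-p)\sum_i\mathbb P(\mathcal V_i)$.

If $i\in R$ and $\mathcal V_i$ occurs, then $A(R\setminus\{i\})\ne A(R)$, so $i$ lies in every basis of $R$. There are at most $d$ such indices, and hence $p\sum_i\mathbb P(\mathcal V_i)\le d$. ∎

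For $0<q<1$, let $Q$ be a $q$-sample of $U$. Define a finitely supported measure on $\mathcal W$, of total mass at most one, by

$$
\mu_q(G)=\mathbb P\{Q\text{ is realizable and }A(Q)\in G\}.
$$

**Lemma 10.** *Let $U\setminus E$ be realizable, let $q\le p\le1$, and let $R$ be a $p$-sample of $U\setminus E$. For every $G\subseteq\mathcal W$,*

$$
\mu_q(G)\ge(q/p)^d\,(1-q)^{|E|}\;\mathbb P\{A(R)\in G\}.
$$

*Proof.* Construct $Q$ as the union of a $(q/p)$-sample of $R$ and an independent $q$-sample of $E$. Given $R$, fix a basis $B$ of $R$. With conditional probability $(q/p)^{|B|}(1-q)^{|E|}$, we have $B\subseteq Q\subseteq R$. In that case $Q$ is realizable, and $A(Q)=A(R)$ by (3). ∎

*Proof of Proposition 5.* Take $q=d/(d+k+r)$. For every $E\in\mathcal M_r$,

$$
(1-q)^{|E|}\ge\Bigl(1+\frac d{k+r}\Bigr)^{-(k+r)}\ge e^{-d}.
$$

(a) The set $\operatorname{Err}(A(U\setminus E))$ is contained in $E$, and so equals $E$ by minimality. By Lemma 10 with $p=1$, the set $\{w:\operatorname{Err}(w)=E\}$ has $\mu_q$-measure at least $q^de^{-d}$. These sets are disjoint for distinct $E$, so $|\mathcal M_r|\le e^dq^{-d}$.

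(b) Take $p=d/(d+r)\ge q$. Let $R$ be a $p$-sample of $U\setminus E$, and put $F=\operatorname{Err}(A(R))$. By Lemma 9, $\mathbb E|F\setminus E|\le r$, so $|F\setminus E|\le2r$ with probability at least $1/2$. Since $A(R)\in\mathcal W$, we always have $|F|\ge k$. With probability at least $1/2$, therefore,

$$
|E\,\triangle\,F|=|E|-|F|+2|F\setminus E|\le5r.
$$

Note that $p/q=1+k/(d+r)\le1+k/r$. By Lemma 10, the set $G_E=\{w:|E\,\triangle\operatorname{Err}(w)|\le5r\}$ satisfies

$$
\mu_q(G_E)\ge\tfrac12\,e^{-d}(1+k/r)^{-d}.
$$

Let $\mathcal N\subseteq\mathcal M_r$ be a maximal family whose pairwise distances exceed $10r$. It is a $10r$-net, and the sets $G_E$, $E\in\mathcal N$, are disjoint. This gives the bound on $|\mathcal N|$. ∎

Since $\log(1+y)\le\sqrt y$ for $y\ge0$, and $2e^d\le6^d$, Proposition 5 implies the following two properties, for every $U$ and every $r\ge1$.

- **(E1)** $\log|\mathcal M_r|\le d+\sqrt{d(k+r)}$.
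- **(E2)** $\mathcal M_r$ has a $10r$-net $\mathcal N$ with $\log|\mathcal N|\le d\log\bigl(6(1+k/r)\bigr)$.

### A.3 Random splits

This subsection uses only (E1) and (E2), for some $d\ge1$. Let $U=\{1,\ldots,n\}\times\{-1,1\}$ index $n$ fixed pairs of examples. Given independent uniform signs $\sigma_1,\ldots,\sigma_n$, put

$$
S=\{(i,-\sigma_i):i\le n\},\qquad S'=\{(i,\sigma_i):i\le n\}.
$$

For $E\subseteq U$, let $a_i(E)=\mathbf 1_E(i,1)-\mathbf 1_E(i,-1)$, and define

$$
\Delta(E)=|E\cap S'|-|E\cap S|=\langle\sigma,a(E)\rangle.
$$

Then $\|a(E)\|^2\le|E|$ and $\|a(E)-a(F)\|^2\le2|E\,\triangle\,F|$.

We use two standard inequalities (Boucheron et al., 2013, Theorems 2.5 and 6.10). If $M$ is the maximum of $\langle\sigma,a\rangle$ over at most $N$ vectors with $\|a\|^2\le\nu$, then

$$
\mathbb EM\le\sqrt{2\nu\log N},\qquad \mathbb P\bigl\{M>\mathbb EM+\sqrt{8\nu s}\bigr\}\le e^{-s}\quad(s>0). \tag{8}
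$$

**Lemma 11.** *For every $r\ge1$,*

$$
\mathbb E\max_{E\in\mathcal M_r}\Delta(E)\le120\sqrt{d(k+r)}+\sqrt{40\,r\log|\mathcal M_r|}.
$$

*Proof.* Put $r_j=2^jr$, and let $J\ge0$ be the least integer with $r_J\ge k$. Then $r_J\le2(k+r)$. Let $\mathcal N_j$ be the net of $\mathcal M_{r_j}$ given by (E2). Since $k/r_j\le2^{J-j}$, we have $\log|\mathcal N_j|\le3d(J-j+1)$ for $0\le j\le J$.

For $E\in\mathcal M_r$, choose $E_0\in\mathcal N_0$ within distance $10r$ of $E$. As $\mathcal N_j\subseteq\mathcal M_{r_{j+1}}$, we may then choose $E_{j+1}\in\mathcal N_{j+1}$ within distance $10r_{j+1}$ of $E_j$, as a function of $E_j$ alone. Write

$$
\Delta(E)=\bigl(\Delta(E)-\Delta(E_0)\bigr)+\sum_{j<J}\bigl(\Delta(E_j)-\Delta(E_{j+1})\bigr)+\Delta(E_J),
$$

and bound the expected maximum of each term by (8). The first term contributes at most $\sqrt{40r\log|\mathcal M_r|}$. With $i=J-j$, the sum contributes at most

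$$
\sqrt{240\,d\,r_J}\sum_{i\ge1}\sqrt{(i+1)2^{-i}}\le5\sqrt{480\,d(k+r)}.
$$

The last term contributes at most $\sqrt{6d(k+r_J)}\le\sqrt{18\,d(k+r)}$. Finally, $5\sqrt{480}+\sqrt{18}<120$. ∎

Fix $t\ge1$, and define

$$
D_t=d+t,\qquad \hat k=\min_{E\in\mathcal M}|E\cap S|,\qquad \rho=\sqrt{D_t(k+D_t)},\qquad \hat\rho=\sqrt{D_t(\hat k+D_t)}.
$$

Here $\hat k$ is the least number of errors of a hypothesis on $S$. The number $\rho$ does not depend on the signs.

**Lemma 12.** *With probability at least $1-2e^{-t}$, every $E\in\mathcal M$ with $|E\cap S|=\hat k$ satisfies*

$$
|E|\le k+C_0\rho,\qquad \Delta(E)\le C_0\rho,
$$

*and moreover $\rho\le C_1\hat\rho$.*

*Proof.* Let $j\ge0$ and $r=16^j\rho$. Since $D_t\le\rho$ and $D_tk\le\rho^2$, we have $D_t(k+r)\le2\cdot16^j\rho^2$. By (E1), $\log|\mathcal M_r|\le\frac52\,4^j\rho$. Lemma 11 then gives

$$
\mathbb E\max_{E\in\mathcal M_r}\Delta(E)\le170\cdot4^j\rho+10\cdot8^j\rho.
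$$

Apply (8) with $\nu=k+r$ and $s=t+j+1\le2\cdot4^jD_t$, for which $\sqrt{8\nu s}\le6\cdot8^j\rho$. By a union bound, with probability at least $1-e^{-t}$,

$$
\max_{E\in\mathcal M_{16^j\rho}}\Delta(E)\le186\cdot8^j\rho\qquad\text{for every }j\ge0. \tag{9}
$$

Fix $E^*\in\mathcal M$ with $|E^*|=k$. By (8) for one vector, $-\Delta(E^*)\le\sqrt{8kt}\le3\rho$ with probability at least $1-e^{-t}$. Suppose that both events occur.

Let $E\in\mathcal M$ satisfy $|E\cap S|=\hat k$. From $2|E\cap S|=|E|-\Delta(E)$ and $|E\cap S|\le|E^*\cap S|$, we obtain

$$
|E|-k\le\Delta(E)-\Delta(E^*).
$$

Let $j\ge0$ be the least integer with $|E|\le k+16^j\rho$. If $j\ge1$, then (9) gives $16^{j-1}\rho<189\cdot8^j\rho$, so $j\le11$. Together with (9), this proves the first two claims.

For the last claim, $k\le|E|=2\hat k+\Delta(E)\le2\hat k+C_0\rho$. Hence $\rho^2\le2\hat\rho^2+C_0D_t\rho$, and so $\rho\le\sqrt2\,\hat\rho+C_0D_t\le(\sqrt2+C_0)\hat\rho$. ∎

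### A.4 Proof of Theorem 2

We keep the notation of Appendix A.3, and let $A$ be a stable rule of size $d$. The next lemma is an exponential-moment form of the realizable bound of Bousquet et al. (2020). We obtain it by averaging a held-out statistic over a random subsample, a technique used by Rana et al. (2026) for maximized products of affine functions.

**Lemma 13.** *Let $T\subseteq U$ be a fixed realizable set, and let $N=|\operatorname{Err}(A(T\cap S))\cap T|$. Then $\mathbb E(3/2)^N\le3^d$.*

*Proof.* For $I\subseteq\{1,\ldots,n\}$, let $S_I=\{(i,-\sigma_i):i\in I\}$ and $w_I=A(T\cap S_I)$. Let $J_I$ be the set of those $i$ for which the $i$th pair contains an element of $\operatorname{Err}(w_I)\cap T$. Let $\mathcal G_I$ be the event that $w_I$ errs on no element of $T\cap S$.

Fix $I$. Both $w_I$ and $J_I$ are determined by $(\sigma_i)_{i\in I}$. Given these signs, each pair in $J_I\setminus I$ independently places an element of $\operatorname{Err}(w_I)\cap T$ in $S$ with probability at least $1/2$. Therefore,

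$$
\mathbb E\bigl[2^{|J_I\setminus I|}\,\mathbf 1_{\mathcal G_I}\bigr]\le1. \tag{10}
$$

Now fix the signs, and let $I$ be a uniformly random subset. Put $w=A(T\cap S)$ and $J=J_{\{1,\ldots,n\}}$. All errors of $w$ in $T$ lie in $S'$, which has one element in each pair, so $|J|=N$.

Let $B$ be the set of the pairs which meet a fixed basis of $T\cap S$, so that $|B|\le d$. If $B\subseteq I$, then $w_I=w$ by (3). In that case $J_I=J$ and $\mathcal G_I$ occurs. Consequently,

$$
\mathbb E_I\bigl[2^{|J_I\setminus I|}\,\mathbf 1_{\mathcal G_I}\bigr]\ge2^{-|B|}(3/2)^{|J\setminus B|}\ge3^{-d}(3/2)^N.
$$

Taking the expectation over the signs and using (10) completes the proof. ∎

*Proof of Theorem 2.* Put $t=\log(5/\delta)$, so that $D_t\le3D$. Fill $U$ with $2n$ i.i.d. examples, and split it by independent signs. Then $S$ and $S'$ are two independent i.i.d. samples. We regard $S$ as the training sample, so that $\hat k=n\hat\tau$.

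Among the largest realizable subsamples of $S$, let $\hat T$ be one which maximizes $L(A(\hat T))$, with ties broken by the order of the training examples. It suffices to treat $\hat w=A(\hat T)$, which depends only on the training sample. Let $k'$ be its number of errors on $S'$.

*Step 1: errors on the second sample.* Condition on the examples in $U$. For $E\in\mathcal M_{C_0\rho}$, let $N_E$ be the variable of Lemma 13 for $T=U\setminus E$. By Markov's inequality, a union bound and (E1), with probability at least $1-e^{-t}$,

$$
\max_{E\in\mathcal M_{C_0\rho}}N_E\le\frac{d\log3+\log|\mathcal M_{C_0\rho}|+t}{\log(3/2)}\le C\rho. \tag{11}
$$

Choose $E\in\mathcal M$ with $E\subseteq\operatorname{Err}(\hat w)$. The set $S\setminus E$ is realizable and contains $\hat T$, so it equals $\hat T$. Thus $|E\cap S|=\hat k$ and $\hat w=A((U\setminus E)\cap S)$. On the events of Lemma 12 and (11), we have $E\in\mathcal M_{C_0\rho}$ and

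$$
k'\le|E\cap S'|+N_E=\hat k+\Delta(E)+N_E\le\hat k+C\hat\rho. \tag{12}
$$

So (12) holds with probability at least $1-3e^{-t}$, conditionally on $U$ and hence unconditionally.

*Step 2: the risk.* Given the training sample, $k'$ is binomial with mean $nL(\hat w)$. By the Chernoff bound, $nL(\hat w)\le k'+\sqrt{2nL(\hat w)t}$ with probability at least $1-e^{-t}$. Solving this inequality gives

$$
nL(\hat w)\le k'+\sqrt{2k't}+2t. \tag{13}
$$

Since $D_t\le\hat\rho\le\hat k+D_t$, the bound (12) implies $\sqrt{2k't}+2t\le C\hat\rho$. Hence $nL(\hat w)\le\hat k+C\hat\rho$, which gives (4).

*Step 3: comparison with $\tau$.* Fix $w^*$ with $L(w^*)\le\tau+1/n$. The number of its errors on $S$ is at least $\hat k$. By Bernstein's inequality, with probability at least $1-e^{-t}$,

$$
\hat k\le n\tau+1+\sqrt{2(n\tau+1)t}+t. \tag{14}
$$

Then $\hat k+D_t\le C(n\tau+D_t)$, and substituting (14) in (4) gives (5). The total failure probability is at most $5e^{-t}=\delta$. ∎

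### A.5 Classes with a finite Helly number

Assume that $v$ and $h$ are finite. Every finite unrealizable set then has an unrealizable subset with at most $h$ elements. We shall verify (E1) and (E2) without a stable rule. We use the following results, in which $W$ is a finite set and $\mathcal F$ is a family of its subsets with VC dimension at most $v$.

- *Sauer's lemma.* We have $|\mathcal F|\le(|W|+1)^v$, and $|\mathcal F|\le(e|W|/v)^v$ if $|W|\ge v$.
- *The net theorem* (Blumer et al., 1989). The probability that $m$ independent uniform points of $W$ miss some member of $\mathcal F$ of size at least $\varepsilon|W|$ is at most $c_1e^{-c_2m}$, where $c_1,c_2>0$ depend only on $v$ and $\varepsilon$.
- *The packing bound* (Haussler, 1995). If the members of $\mathcal F$ have pairwise distances at least $\varepsilon|W|$, with $0<\varepsilon\le1$, then $|\mathcal F|\le e(v+1)(2e/\varepsilon)^v$.
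- *The skew set-pair inequality* (Frankl, 1982; Kalai, 1984). Let $P_1,Q_1,\ldots,P_m,Q_m$ be sets with $|P_j|\le a$, $|Q_j|\le b$ and $P_j\cap Q_j=\emptyset$, such that $P_j\cap Q_i\ne\emptyset$ for all $i<j$. Then $m\le\binom{a+\lfloor b\rfloor}{a}\le(b+1)^a$.

A *sample of rate $\lambda$* gives each index an independent Poisson number of copies with mean $\lambda$, and keeps the indices with at least one copy. Taking the union of independent samples adds their rates.

**Lemma 14.** *There is a constant $c=c(v,h)$ with the following property. If every hypothesis errs on at least $s>0$ elements of $V\subseteq U$, then a sample of $V$ of rate $c/s$ is unrealizable with probability at least $3/4$.*

*Proof.* Draw the sample in independent rounds $j=0,1,\ldots$ of rates $\lambda_j=2^{-j-1}c/s$, and put $s_j=4^js$. Let $\mathcal E_j$ consist of the sets $\operatorname{Err}(w)\cap V$ which miss all of the rounds before round $j$. Every member of $\mathcal E_0$ has size at least $s_0$. Condition on the rounds before round $j$, and suppose that every member of $\mathcal E_j$ has size at least $s_j$.

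We claim that $\mathcal E_j$ has no members $F_0,\ldots,F_h$ whose pairwise intersections all have size less than $s_j/h^2$. Suppose that it does, and let $G$ be the set of the points of $V$ which lie in at most one $F_i$. Any $h$ points of $G$ miss some $F_i$, and so are realizable. Hence $G$ is realizable. It contains all of the earlier rounds, so some member of $\mathcal E_j$ is contained in $V\setminus G$. But $|V\setminus G|<\binom{h+1}{2}s_j/h^2\le s_j$, which is a contradiction.

Call a member of $\mathcal E_j$ *small* if its size is less than $s_{j+1}$. If there are small members, choose a maximal collection of them with pairwise intersections of size less than $s_j/h^2$, and let $W$ be its union. By the claim, $s_j\le|W|\le4hs_j$. By maximality, every small member contains at least $s_j/h^2\ge|W|/(4h^3)$ points of $W$.

Round $j$ draws a Poisson number of uniform points of $W$, with mean $\lambda_j|W|\ge2^{j-1}c$. By the net theorem, it meets all of the small members except with probability $c_1\exp(-c_3\,2^{j-1}c)$, where $c_3=1-e^{-c_2}$. If it does, every member of $\mathcal E_{j+1}$ has size at least $s_{j+1}$.

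Choose $c$ so that these failure probabilities sum to at most $1/4$. If no round fails, then $\mathcal E_j$ is empty as soon as $s_j>|V|$, and the sample is unrealizable. ∎

The next lemma shows that the nearly optimal error sets live on a small part of $U$.

**Lemma 15.** *Let $r\ge1$, and let $c$ be the constant of Lemma 14.*

*(a) The union of the members of $\mathcal M_r$ has at most $(k+r)(k+r+1)^{h-1}$ elements.*

*(b) There is a set $W\subseteq U$ with $|W|\le2(k+r)\bigl(4c(1+k/r)+1\bigr)^{h-1}$ such that $|E\setminus W|<2r$ for every $E\in\mathcal M_r$.*

*Proof.* In both parts we use that an unrealizable subset of $U$ meets every error set.

(a) Choose $E_1,\ldots,E_m\in\mathcal M_r$ and points $z_j\in E_j\setminus\bigcup_{i<j}E_i$, until the $E_j$ cover the union. By the minimality of $E_j$, the set $(U\setminus E_j)\cup\{z_j\}$ is unrealizable. It has an unrealizable subset $H_j$ with $|H_j|\le h$, and necessarily $z_j\in H_j$.

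Put $P_j=H_j\setminus\{z_j\}$ and $Q_j=E_j$, which are disjoint. For $i<j$, the set $H_j$ meets $E_i$ and $z_j\notin E_i$, so $P_j\cap Q_i\ne\emptyset$. The set-pair inequality gives $m\le(k+r+1)^{h-1}$, and each $E_j$ has at most $k+r$ elements.

(b) Choose $E_1,\ldots,E_m\in\mathcal M_r$, for as long as possible, so that each set $F_j=E_j\setminus\bigcup_{i<j}E_i$ has at least $2r$ elements. Let $W=\bigcup_jE_j$. Then $|E\setminus W|<2r$ for all $E\in\mathcal M_r$, and it remains to bound $m$.

Put $V_j=(U\setminus E_j)\cup F_j$. Its complement has at most $k-r$ elements, so every hypothesis errs on at least $r$ elements of $V_j$. Let $R$ be a sample of $U$ of rate $c/r$, and let $b=4c(1+k/r)$. Call $j$ *good* if $R\cap V_j$ is unrealizable and $|R\cap E_j|\le b$. By Lemma 14 and Markov's inequality, each $j$ is good with probability at least $1/2$. Fix an outcome with at least $m/2$ good indices.

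For a good $j$, choose an unrealizable $H_j\subseteq R\cap V_j$ with $|H_j|\le h$. Put $P_j=H_j\setminus F_j$ and $Q_j=R\cap E_j$. These sets are disjoint. The set $H_j$ meets $E_j$, and can do so only in $F_j$, so $|P_j|\le h-1$. For good $i<j$, the set $H_j\subseteq R$ meets $E_i$, whereas $F_j$ does not. Hence $P_j\cap Q_i\ne\emptyset$. The set-pair inequality gives $m/2\le(b+1)^{h-1}$. ∎

*Proof of Theorem 8(a).* We first verify (E1) and (E2). By Lemma 15(a) and Sauer's lemma, $|\mathcal M_r|\le(k+r+1)^{hv}$. Hence $\log|\mathcal M_r|\le hv\sqrt{k+r}$, and (E1) holds if $d\ge(hv)^2$.

Let $\mathcal N\subseteq\mathcal M_r$ be a maximal family whose pairwise distances exceed $10r$, and let $W$ be as in Lemma 15(b). The intersections of the members of $\mathcal N$ with $W$ have pairwise distances larger than $6r$. If $|\mathcal N|\ge2$, then $|W|>6r$, and the packing bound with $\varepsilon=6r/|W|$ gives $|\mathcal N|\le c'(1+k/r)^{hv}$, where $c'$ depends only on $v$ and $h$. So (E2) holds for a large enough $d=d(v,h)$. If there is a stable rule of size $d$, both properties hold for that $d$ by Proposition 5.

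We now follow Appendix A.4, with a different bound in place of (11). Given an ERM $\hat w$, choose $E\in\mathcal M$ with $E\subseteq\operatorname{Err}(\hat w)$. Since $\hat w$ minimizes the number of errors on $S$, we have $|E\cap S|=\hat k$, and the set $\operatorname{Err}(\hat w)\setminus E$ is disjoint from $S$.

By Sauer's lemma, there are at most $(2en/v)^{2v}$ differences of two error sets. A fixed subset of $U$ with $N$ elements is disjoint from $S$ with probability at most $2^{-N}$. Hence, with probability at least $1-e^{-t}$,

$$
|\operatorname{Err}(\hat w)\setminus E|\le\frac{2v\log(2en/v)+t}{\log2}.
$$

Together with Lemma 12, this gives $k'\le\hat k+C\hat\rho+Cv\log(en/v)$. Combining this bound with (13) and (14) proves the claim. ∎

### A.6 The lower bound

*Proof of Theorem 8(b).* Let $\{z_1,\ldots,z_m\}$ be critical, let $\pi_0$ be the uniform distribution on it, and put

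$$
\varepsilon=\sqrt{\frac{(m-1)\log m}{4n}}\le\frac12.
$$

For $1\le j\le m$, let $\pi_j$ give mass $(1-\varepsilon)/m$ to $z_j$, and equal masses to the other points. Each of those masses exceeds that of $z_j$ by $\varepsilon/(m-1)$. Every hypothesis errs on some $z_i$, and some hypothesis errs on $z_j$ alone. Under $\pi_j$, therefore, $\tau=(1-\varepsilon)/m$.

Let $\hat\jmath$ be the least $i$ such that $\hat w$ errs on $z_i$. We have $\mathrm{KL}(\pi_j,\pi_0)\le\chi^2(\pi_j,\pi_0)=\varepsilon^2/(m-1)$. By Fano's inequality, for some $j$, the probability that $\hat\jmath\ne j$ under $\pi_j$ is at least

$$
1-\frac{\frac14\log m+\log2}{\log m}\ge\frac12.
$$

On this event,

$$
L(\hat w)-\tau\ge\frac{\varepsilon}{m-1}\ge\frac12\sqrt{\frac{\tau\log m}{n}}\ge\frac25\sqrt{\frac{\tau\log(1/\tau)}{n}},
$$

where the last step uses $\log(1/\tau)\le\log(2m)\le\frac54\log m$. ∎

## Appendix B. Further related work

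**Packings and covers.** The shallow packing lemma (Dutta et al., 2016) bounds the packing numbers of all small sets of a set system, under a bound on the number of its small traces. No such bound which is independent of $|U|$ holds for halfspaces. For example, if negative examples are placed on a circle, then every arc is an error set. Proposition 5 avoids this obstruction by measuring the size of a set against the minimum $k$. Building a cover from the outputs of a realizable learner is the idea of the reduction of Hopkins et al. (2022). Here the cover is built from subsamples of the labelled data, and its size depends on the ratio $k/r$ alone.

**Transversals.** The members of $\mathcal M$ are the minimal transversals of the hypergraph of critical subsets of $U$. In this language, Lemma 15(a) is a known polynomial kernel bound (see Damaschke, 2006), and Lemma 15(b) is an approximate version in which $k/r$ takes the place of $k$. The step in Lemma 14 which combines $h+1$ hypotheses into one is the projection argument of Bousquet et al. (2020).
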